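\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{D^{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{The Lyapunov--Krasovskii theorem for Caputo systems\\ and its critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a Lyapunov--Krasovskii functional of an integer-order delay system also proves stability for the Caputo derivative of order $\alpha\in(0,1)$. The functional is the sum of a convex function $V$ of the current state and a nonnegative history term $W$ whose derivative does not depend on the equation. The system may be nonlinear, nonautonomous and coupled with a contractive difference equation. We prove that local uniform asymptotic stability carries over under the classical hypotheses, while global stability has a critical exponent. Let $V$ be quadratic, and let the dissipation be a function of $V+W$ that is at least linear at infinity. Then global stability carries over if $\langle\nabla V,f\rangle$, where $f$ is the right-hand side, grows at most with the power $2/(1-\alpha)$. For every larger power we construct a scalar equation with a smooth periodic delay that has such a functional and exponentially growing solutions. Under quadratic bounds we obtain the optimal decay rate $t^{-\alpha}$, with constants independent of stiffness. As an application, we find the necessary and sufficient condition on the one-sided Lipschitz and dissipativity constants for contractivity and dissipativity of fractional neutral equations with a constant delay.
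\end{abstract}

\section{Introduction}

Time fractional delay equations describe processes that have both a long memory and a transmission lag. Their solutions typically decay at an algebraic rate, a behavior known as Mittag-Leffler stability. For integer-order delay equations there are two general ways to prove stability. The method of Razumikhin and Halanay compares a Lyapunov function with its recent maximum. The method of Krasovskii \cite{Kr,HL} adds to the Lyapunov function a term that records the energy stored in the delay. The second method is the basis of most matrix inequality criteria, and it is well suited to neutral and coupled systems \cite{GL}.

For Caputo equations, the first method is well developed. Fractional Halanay inequalities were proved in \cite{WXL,WZ,TT}, and for neutral equations in \cite{WXS}. Thinh, Tuan, Wang and Yang \cite{TTWY} gave a coupled version and applied it to linear coupled systems and to stiff neutral equations. These estimates replace each delayed term by a supremum, so dissipation at one time cannot be set against a gain at a later time. For neutral equations, the result in \cite{TTWY} needs a small neutral term, and it gives the rate $t^{-\alpha/2}$ for the norm of the solution.

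We briefly review the two existing approaches to the second method. Write the functional as $V(x(t))+W(t)$. In \cite{Bal}, and more recently in \cite{En}, the fractional derivative is applied to the whole functional. The resulting hypothesis contains $\D W$, so it is not the condition that is checked for the integer-order system. The other approach keeps $W$ and replaces $V$ by its fractional integral $I^{1-\alpha}V$. It was used for Riemann--Liouville systems in \cite{Liu}. Badri and Tavazoei \cite{BT} proposed it as a way to transfer integer-order stability conditions, and theirs is the closest earlier work. For Caputo systems, the classical condition with dissipation $w$ gives
\[
\frac{d}{dt}\big(I^{1-\alpha}V+W\big)\le -w+\frac{V(x(0))}{\Gamma(1-\alpha)}\,t^{-\alpha}.
\]
Two difficulties remain. The last term is not integrable, so the new functional is not a priori bounded. Moreover, a bound on $I^{1-\alpha}V$ does not exclude tall, narrow peaks of $V$.

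We show that the first difficulty can be overcome, and that the second is a real obstruction with an exact threshold. Our main contributions are the following.

\begin{itemize}
\item We prove a Lyapunov--Krasovskii theorem for Caputo coupled systems (Theorem \ref{thm:LK}). It covers functionals $V+W$ with $V$ convex and $W\ge0$ having a derivative that does not depend on the equation. Its local part uses only the classical hypotheses, which do not involve $\alpha$.

\item We find the range of validity of the global theorem. For quadratic $V$, with dissipation in terms of $V+W$ that is at least linear at infinity, it holds when $\langle\nabla V,f\rangle$ grows at most with the power $2/(1-\alpha)$. It fails for every larger power (Theorem \ref{thm:counter}). For cubic nonlinearities, for instance, the threshold is $\alpha=1/2$. The counterexample uses an arbitrarily small periodic variation of the delay. For constant delays and integral functionals with a strict margin, no growth condition is needed.

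\item Under quadratic bounds we prove the optimal rate $t^{-\alpha}$. For the neutral equations of \cite{WXS,TTWY} this leads to a necessary and sufficient condition on the structural constants (Theorem \ref{thm:neutral}).
\end{itemize}

The main tool is an energy estimate whose weight is a shifted Mittag-Leffler kernel. It is combined with a lower bound on the width of a peak.

We end this section with notation. Throughout, $0<\alpha<1$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $*$ is convolution on $[0,t]$. Put
\[
\omega(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad I^\alpha F=\frac{t^{\alpha-1}}{\Gamma(\alpha)}*F .
\]
A function $x$ on $[0,T_*)$, $T_*\le\infty$, is \emph{regular} if $x=x(0)+I^\alpha F$ with $F$ continuous on $[0,T_*)$. Its Caputo derivative is then $\D x=F$, and its Riemann--Liouville derivative is $\partial^\alpha x=(\omega*x)'=\D x+x(0)\omega$. For a continuous scalar function $W$, the symbol $W'$ denotes the upper right Dini derivative. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. The constants $C$ and $c$ may change from line to line. They never depend on time or on the particular solution.

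\section{Fractional Krasovskii-type coupled inequality}

\subsection{Preliminary}

\begin{lemma}[{\cite{Vai,TuTr,Gom}}]\label{lem:chain}
Let $x$ be regular, and extend it by $x(0)$ to negative times. Then $x$ is locally $\alpha$-H\"older continuous, and for $t>0$
\begin{equation}\label{eq:march}
\D x(t)=\int_0^\infty\big(x(t)-x(t-s)\big)|\omega'(s)|\,ds,
\end{equation}
where the integral is improper at $0$. If $V$ is convex with locally Lipschitz gradient, then $V(x)$ is regular and $\D V(x)\le\langle\nabla V(x),\D x\rangle$.
\end{lemma}

Applying \eqref{eq:march} to $x$ and to $\|x\|^2$ gives
\begin{equation}\label{eq:square}
2\langle x,\D x\rangle=\D\|x\|^2+\mathcal E,\qquad
\mathcal E(t)=\int_0^\infty\|x(t)-x(t-s)\|^2|\omega'(s)|\,ds .
\end{equation}

For $\lambda>0$ let $k_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where $E_{\alpha,\beta}$ is the Mittag-Leffler function and $E_\alpha=E_{\alpha,1}$.

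\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{itemize}
\item[(i)] The kernel $k_\lambda(t)$ is positive, decreasing in $t$ and in $\lambda$, and convex in $t$. Up to factors depending only on $\alpha$, it is comparable to $t^{\alpha-1}(1+\lambda t^\alpha)^{-2}$.
\item[(ii)] $(k_\lambda*\omega)(t)=\lambda\int_t^\infty k_\lambda=E_\alpha(-\lambda t^\alpha)\le C(1+\lambda t^\alpha)^{-1}$. In particular $\lambda k_\lambda$ is a probability density. Every regular $u$ satisfies $u=k_\lambda*(\partial^\alpha u+\lambda u)$.
\item[(iii)] There is $c_0=c_0(\alpha)$ such that $|k_\lambda'(t)|\le c_0k_\lambda(t)/t$.
\item[(iv)] For $\lambda\ge1$ we have $\lambda k_\lambda*(1+t)^{-2\alpha}\le C(1+t)^{-2\alpha}$, with $C=C(\alpha)$. For each $\lambda>0$ we have $k_\lambda*\big((1+t)^{-\alpha}\omega\big)\le C_\lambda(1+t)^{-2\alpha}$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are standard \cite{GKMR}. By convexity, $|k_\lambda'(t)|\le2k_\lambda(t/2)/t$, so (iii) follows from (i). For $t\le1$, (iv) follows from (ii). For $t\ge1$, split the convolution at $t/2$. Where the argument of the kernel is less than $t/2$, use its total mass. On the other half, use $\lambda k_\lambda\le C\lambda^{-1}t^{-1-\alpha}$ and the fact that the integral of the second factor over $[0,t]$ is at most $Ct^{1-\alpha}$.
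\end{proof}

In the rest of this section, $u\ge0$ is regular and $W\ge0$ is continuous on $[0,T_*)$. We fix $\sigma>0$ and a number $m_0\ge u(0)$, which represents the size of the initial data. Define
\begin{equation}\label{eq:m}
m(t)=\max\Big\{e^{-\sigma t}m_0,\ \sup_{0\le s\le t}e^{-\sigma(t-s)}u(s)\Big\},\qquad
A(T)=\int_{(T-1)^+}^T(T-t)^{-\alpha}u(t)\,dt .
\end{equation}
The continuous function $m$ will control all delayed terms, including the solution of a coupled difference equation.

The kernel $k_\lambda$ is singular at $0$, so it cannot be integrated by parts against $W'$. The next lemma shows that it can be shifted without loss of sign.

\begin{lemma}\label{lem:weight}
Let $0<T<T_*$, $\lambda>0$, $R\ge1$ and $\Phi(t)=k_\lambda(T+R-t)$. Suppose that $\partial^\alpha u+W'\le F$ on $(0,T]$, where $F$ is continuous and integrable. Then
\begin{equation}\label{eq:weight}
c_1\Phi(T)A(T)\le\Phi(0)W(0)+\int_0^T\big(\Phi F+\lambda\Phi u+\Phi'W\big)\,dt,
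\end{equation}
with $c_1=(1-2^{-\alpha})/\Gamma(1-\alpha)$. Moreover $0\le\Phi'\le c_0\Phi/R$ and $\Phi(t)\le k_\lambda(T-t)$.
\end{lemma}

\begin{proof}
Write $k=k_\lambda$. Integration by parts and Fubini's theorem give
\[
\int_0^T\Phi\,(\omega*u)'\,dt=\int_0^TZ(T-t)u(t)\,dt,\qquad
Z(s)=k(R)\omega(s)+\int_0^sk'(R+s-r)\omega(r)\,dr .
\]
By Lemma \ref{lem:kernel}(ii), $Z$ is the derivative of
\[
\int_0^sk(R+s-r)\omega(r)\,dr=E_\alpha\big(-\lambda(R+s)^\alpha\big)-\int_0^Rk(r)\omega(R+s-r)\,dr .
\]
Hence
\[
Z(s)+\lambda k(R+s)=\int_0^Rk(r)|\omega'(R+s-r)|\,dr\ge k(R)\big(\omega(s)-\omega(s+R)\big).
\]
The right-hand side is nonnegative, and it is at least $c_1k(R)s^{-\alpha}$ for $s\le1$. Therefore
\[
\int_0^T\Phi\,(\partial^\alpha u+\lambda u)\,dt\ge c_1\Phi(T)A(T).
\]
Now integrate $(\Phi W)'\le\Phi'W+\Phi(F-\partial^\alpha u)$ and use $W(T)\ge0$. The last assertions follow from Lemma \ref{lem:kernel}(i) and (iii).
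\end{proof}

The parameters $R$ and $\lambda$ are independent. We use the first to absorb $W$ and the second to absorb $u$.

\begin{lemma}\label{lem:avg}
Let $\rho\ge0$ be continuous, and put $J(t)=\int_0^te^{-\sigma(t-s)}\rho(s)\,ds$. Suppose that $u(0)+W(0)\le\mu$, and that on $[0,T]$
\begin{align}
\D u+W'&\le-\rho,\notag\\
u+W&\le\eta+L(\eta)\big(\mu(1+t)^{-\alpha}+\rho+J\big)\quad\text{for every }\eta>0,\label{eq:interp}
\end{align}
where $L$ is a given function. Then for every $\eps>0$ there is $C=C(\alpha,\sigma,L,\eps)$ such that
\begin{equation}\label{eq:avg}
A(T)+J(T)\le\eps+C\mu(1+T)^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose $R\ge\max\{1,2c_0/\sigma\}$ with $c_0L(\eta)(1+2/\sigma)\le R/4$. Put $\eta'=\eta k_1(R)$, and choose $\lambda\in(0,1]$ with $\lambda L(\eta')(1+2/\sigma)\le1/4$. Let $\Phi$ be as in Lemma \ref{lem:weight}, and let $\Sigma=\int_0^T\Phi\rho\,dt$.

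Since $\Phi(t)\le e^{\sigma(t-s)/2}\Phi(s)$ for $s\le t$, we have
\[
\int_0^T\Phi J\,dt\le\frac{2\Sigma}{\sigma},\qquad \Phi(T)J(T)\le\Sigma .
\]
Also $\int_0^T\Phi'\le\Phi(T)$, $\lambda\int_0^T\Phi\le1$ and $\Phi(T)\ge k_1(R)$. Bound $W$ by \eqref{eq:interp} with $\eta$, and bound $u$ by \eqref{eq:interp} with $\eta'$. This gives
\[
\int_0^T(\Phi'W+\lambda\Phi u)\,dt\le2\eta\Phi(T)+\frac\Sigma2+C\mu\int_0^T\Phi\omega\,dt .
\]
By Lemma \ref{lem:kernel}, $\Phi(0)+\int_0^T\Phi\omega\le C(1+T)^{-\alpha}$. Thus \eqref{eq:weight} with $F=u(0)\omega-\rho$ yields
\[
c_1\Phi(T)A(T)+\frac\Sigma2\le2\eta\Phi(T)+C\mu(1+T)^{-\alpha}.
\]
Divide by $\Phi(T)=k_\lambda(R)$, which does not depend on $T$, and take $\eta$ small.
\end{proof}

To pass from averages to values we use a consequence of Lemma \ref{lem:kernel}(ii). If $\D u\le G$ on $[0,t]$ for a constant $G>0$, then for every $\Lambda>0$
\begin{equation}\label{eq:peak}
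u(t)\le u(0)E_\alpha(-\Lambda t^\alpha)+\frac G\Lambda+\int_0^t\Lambda k_\Lambda(s)u(t-s)\,ds .
\end{equation}

\subsection{Local and global stability}

Each of the three theorems of this section couples an energy inequality with an upper bound for the fractional derivative in terms of $m$. The latter resembles a Halanay inequality, but its coefficients may be arbitrarily large.

\begin{theorem}\label{thm:local}
Let $w,\kappa\in\mathcal K$, and let $G$ be positive and nondecreasing. Suppose that on $[0,T_*)$
\begin{equation}\label{eq:H1}
\D u+W'\le-w(u),\qquad \D u\le G(m),\qquad W\le\kappa(m).
\end{equation}
Then for all $M,\eps>0$ there is $C=C(\alpha,\sigma,w,\kappa,G,M,\eps)$ with the following property. If $m\le M$ on $[0,T]$, then
\begin{equation}\label{eq:local}
m(T)\le\eps+C\big(m_0+\kappa(m_0)\big)(1+T)^{-\alpha}.
\end{equation}
In particular, $\sup_tm(t)\to0$ as $m_0\to0$. If $T_*=\infty$, then $m(t)\to0$ as $t\to\infty$, uniformly over all pairs $(u,W)$ with $\sup_t m(t)\le M$.
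\end{theorem}

\begin{proof}
Put $\rho=w(u)$ and $\mu=m_0+\kappa(m_0)$, and define $J$ as in Lemma \ref{lem:avg}. Given $\eta>0$, choose $\Lambda\ge1$ and then $\delta\in(0,1)$ so that
\[
\frac{G(M)}\Lambda\le\frac\eta4,\qquad M\int_1^\infty\Lambda k_\Lambda=ME_\alpha(-\Lambda)\le\frac\eta4,\qquad M\int_0^\delta\Lambda k_\Lambda\le\frac\eta4 .
\]
On the remaining range $\delta\le s\le1$ in \eqref{eq:peak}, use $k_\Lambda(s)\le k_\Lambda(\delta)$ and $u\le\eta/4+M\rho/w(\eta/4)$. We obtain $u\le\eta+C_\eta(m_0(1+t)^{-\alpha}+J)$ on $[0,T]$.

For $s\le t$ we have $e^{-\sigma(t-s)}J(s)\le J(t)$ and $e^{-\sigma(t-s)}(1+s)^{-\alpha}\le C(1+t)^{-\alpha}$. Hence also
\begin{equation}\label{eq:mJ}
m(t)\le\eta+C_\eta\big(m_0(1+t)^{-\alpha}+J(t)\big),\qquad 0\le t\le T .
\end{equation}
For each $\eta$ there is $C_\eta'$ with $\kappa(s)\le\eta+C'_\eta s$ on $[0,M]$. Since $u+W\le m+\kappa(m)$ and \eqref{eq:mJ} holds for every $\eta$, condition \eqref{eq:interp} is satisfied. Take $\eta=\eps/2$ in \eqref{eq:mJ}, and apply Lemma \ref{lem:avg} with $\eps/(2C_\eta)$ in place of $\eps$. This proves \eqref{eq:local}.

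Finally, take $\eps=M/2$. If $m_0<M$ and $C(m_0+\kappa(m_0))<M/2$, then \eqref{eq:local} shows that $m$ cannot reach $M$. The uniform convergence is immediate from \eqref{eq:local}.
\end{proof}

It remains to decide when $m$ is bounded for large data.

\begin{theorem}\label{thm:global}
Let $w,\kappa\in\mathcal K$ and $a,K>0$, with $w(s)\ge as$ for $s\ge1$. Suppose that on $[0,T_*)$
\begin{equation}\label{eq:H2}
\D u+W'\le-w(u+W),\qquad \D u\le K(1+m)^r,\qquad W\le\kappa(m).
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(a)] $0\le r<1/(1-\alpha)$;
\item[(b)] $r=1/(1-\alpha)$, $u=\|x\|^2$ with $x$ regular, and the first inequality in \eqref{eq:H2} holds with $2\langle x,\D x\rangle$ in place of $\D u$.
\end{itemize}
Then $m\le M(m_0)$ on $[0,T_*)$, where the nondecreasing function $M(\cdot)$ depends only on $\alpha,\sigma,w,\kappa,K,r$. Consequently Theorem \ref{thm:local} applies for all initial data.
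\end{theorem}

\begin{proof}
We may assume $r>1$. Put $\rho=w(u+W)$ in case (a) and $\rho=w(u+W)+\mathcal E$ in case (b), and let $\mu=m_0+\kappa(m_0)$. Condition \eqref{eq:interp} holds with $L(\eta)=\sup_{s\ge\eta}s/w(s)<\infty$. Hence \eqref{eq:avg} holds for every $T<T_*$, without any a priori bound on $u$.

We first estimate the width of a peak. Suppose that $u$ reaches a level $M\ge\max\{1,4m_0\}$, and let $T=T(M)$ be the first time it does so. On $[0,T]$ we have $m\le M$ and $\D u\le G:=2^rKM^r$. Put $\Lambda=4G/M$ and $\delta=\Lambda^{-1/\alpha}=cM^{-(r-1)/\alpha}$. Then $\Lambda k_\Lambda(s)=\delta^{-1}k_1(s/\delta)$, and \eqref{eq:peak} gives
\[
\int_0^T\delta^{-1}k_1(s/\delta)\,u(T-s)\,ds\ge\frac M2 .
\]
As $u\le M$, the set of $s\in[0,T]$ with $u(T-s)\ge M/4$ has mass at least $1/4$ for the density $\delta^{-1}k_1(s/\delta)$. Define $c_2,c_3$ by $\int_0^{c_2}k_1=\int_{c_3}^\infty k_1=1/8$. Since $k_1$ decreases, the set
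\begin{equation}\label{eq:width}
S_M=\{t\in[0,T]:\ T-t\le c_3\delta,\ u(t)\ge M/4\}\quad\text{has measure at least }c_2\delta .
\end{equation}
From now on we consider only levels $M\ge M_*$, where $M_*\ge\max\{1,4m_0\}$ is so large that $c_3\delta\le1$.

\textbf{Case (a).} By \eqref{eq:avg} and \eqref{eq:width},
\[
1+C\mu\ge A(T)\ge c\,\delta^{1-\alpha}M=c\,M^{(1-r(1-\alpha))/\alpha}.
\]
The exponent is positive, so $M$ is bounded in terms of $m_0$.

\textbf{Case (b).} Now $\delta=cM^{-r}$, so \eqref{eq:width} gives
\begin{equation}\label{eq:quantum}
\int_{S_M}u^r\,dt\ge\eps_0
\end{equation}
with $\eps_0>0$ independent of $M$. We use the embedding $H^{\alpha/2}(0,1)\subset L^{2/(1-\alpha)}(0,1)$ \cite[Theorem 6.7]{DPV}. Apply it to $\|x\|$ on $[T-1,T]$, for any $T<T_*$, with $x$ extended by $x(0)$ to negative times. The squared Gagliardo seminorm is at most $C\int_{(T-1)^+}^T\mathcal E\le CJ(T)$. The squared $L^2$ norm is at most $A(T)+u(0)(1-T)^+$. Therefore \eqref{eq:avg} implies, for every $\eps>0$,
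\begin{equation}\label{eq:sob}
\Big(\int_{(T-1)^+}^Tu^r\,dt\Big)^{1/r}\le\eps+C_\eps\mu(1+T)^{-\alpha}.
\end{equation}
Take $\eps$ with $(2\eps)^r<\eps_0$. Comparing \eqref{eq:quantum} and \eqref{eq:sob}, we find $T_0=T_0(m_0)$ such that $T(M)\le T_0$ for every level $M\ge M_*$ that is reached. By \eqref{eq:sob} again, the integral of $u^r$ over $[0,T_0]\cap[0,T_*)$ is bounded in terms of $m_0$.

The sets $S_M$ for $M=8^jM_*$, $j=0,1,\dots$, are disjoint, because $M/4\le u\le M$ on $S_M$. By \eqref{eq:quantum}, the number of these levels that can be reached is bounded in terms of $m_0$. The proof is complete.
\end{proof}

\begin{remark}
The exponent $1/(1-\alpha)$ is also critical in Zacher's weak Harnack inequality for fractional differential equations \cite{Za}. The step from an integral bound to a pointwise bound is in the spirit of the regularity theory to which that result belongs.
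\end{remark}

Constant delays commute with convolution. For the usual integral functionals with a strict margin, this removes the growth condition.

\begin{proposition}\label{pro:const}
Let $\tau_1,\dots,\tau_l\in(0,\tau]$ be constants, and let $v_1,\dots,v_l\ge0$ be continuous on $[-\tau,T_*)$. Suppose that $a>0$, $\gamma\ge0$, $0\le\theta<1$ and
\[
\D u(t)+au(t)+\sum_{i=1}^lv_i(t)\le\theta\sum_{i=1}^lv_i(t-\tau_i)+\gamma .
\]
Then $u\le C(\theta,l)B$, where $B=u(0)+a^{-1}\big(\gamma+\sum_i\max_{[-\tau,0]}v_i\big)$.
\end{proposition}

\begin{proof}
Let $U_i=k_a*v_i$ for $t\ge0$ and $U_i=0$ for $t<0$. By Lemma \ref{lem:kernel}(ii),
\begin{equation}\label{eq:U}
u(t)+\sum_iU_i(t)\le B+\theta\sum_iU_i(t-\tau_i),\qquad t\ge0 .
\end{equation}
Without the term $u(t)$, this also holds for $t<0$. Fix $t$, and sum over the multi-indices $j\in\{0,1,\dots\}^l$ of length $n$:
\[
S_n=\sum_{|j|=n}\sum_iU_i(t-j_1\tau_1-\dots-j_l\tau_l).
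\]
There are at most $(n+1)^{l-1}$ such multi-indices. If $e_i$ is the $i$th unit multi-index, the map $(j,i)\mapsto(j+e_i,i)$ is injective. Hence $S_n\le B(n+1)^{l-1}+\theta S_{n+1}$. Since $S_n=0$ for large $n$, it follows that $S_1\le C(\theta,l)B$. By \eqref{eq:U}, $u(t)\le B+\theta S_1$.
\end{proof}

\subsection{The optimal decay rate}

\begin{theorem}\label{thm:rate}
Let $x$ be regular, $u=\|x\|^2$, $a,K>0$ and $\gamma\ge0$. Suppose that $W(0)\le Km_0$ and that on $[0,T_*)$
\begin{align}
2\langle x,\D x\rangle+W'&\le-a(u+W)+\gamma,\label{eq:R1}\\
2\langle x,\D x\rangle&\le Km+\gamma .\label{eq:R2}
\end{align}
Then there is $C=C(\alpha,\sigma,a,K)$ such that
\[
\|x(t)\|^2\le m(t)\le C\big(m_0(1+t)^{-2\alpha}+\gamma\big),\qquad 0\le t<T_* .
\]
\end{theorem}

\begin{proof}
Increasing $m_0$ preserves the hypotheses, so by a limit we may assume $m_0>0$. Put $\beta(t)=m_0(1+t)^{-2\alpha}+\gamma$. Fix $T_1<T_*$, and let $\Theta\ge1$ be the least number with $m\le\Theta\beta$ on $[0,T_1]$. All estimates below are on this interval.

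By \eqref{eq:square}, $\mathcal E(t)\ge\|x(t)-x(0)\|^2\omega(t)$. Since $\|x(0)\|^2-\|x-x(0)\|^2\le2\|x(0)\|\,\|x\|$, we obtain
\begin{equation}\label{eq:RL}
\partial^\alpha u\le2\langle x,\D x\rangle+z,\qquad z=2\sqrt{m_0u}\;\omega .
\end{equation}
Here $z\le2\sqrt\Theta\big(m_0(1+t)^{-\alpha}+\sqrt{m_0\gamma}\big)\omega$. Lemma \ref{lem:kernel}(ii) and (iv), together with $\sqrt{m_0\gamma}\,(1+t)^{-\alpha}\le\beta$, give
\begin{equation}\label{eq:z}
k_\lambda*z\le C_\lambda\sqrt\Theta\,\beta\qquad\text{for each }\lambda>0 .
\end{equation}

Apply Lemma \ref{lem:weight} with $\lambda=a/2$, $R=\max\{1,c_0/a\}$ and $F=-a(u+W)+\gamma+z$. The terms containing $W$ in the integral have a nonpositive sum, and $\Phi(0)\le C(1+T)^{-1-\alpha}$. Hence
\begin{equation}\label{eq:far}
\int_0^tk_{a/2}(s+R)\,u(t-s)\,ds\le C\sqrt\Theta\,\beta(t).
\end{equation}

Next, \eqref{eq:R2}, \eqref{eq:RL} and Lemma \ref{lem:kernel}(ii) show that, for $\Lambda\ge1$,
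\[
u\le Kk_\Lambda*m+k_\Lambda*(\gamma+z)+\Lambda k_\Lambda*u .
\]
Fix $\eps>0$. By Lemma \ref{lem:kernel}(iv), the first term is at most $CK\Theta\beta/\Lambda$. Choose $\Lambda$ so that this is at most $\eps\Theta\beta/2$. The second term is at most $C_\eps\sqrt\Theta\beta$ by \eqref{eq:z}. In the third term, the range $s\le\delta\le1$ of the kernel contributes at most $C\Lambda\delta^\alpha\Theta\beta$. Choose $\delta$ so that this is at most $\eps\Theta\beta/2$. For $s\ge\delta$, Lemma \ref{lem:kernel}(i) gives $\Lambda k_\Lambda(s)\le C_\eps k_{a/2}(s+R)$, so \eqref{eq:far} applies. Altogether,
\[
u\le\big(\eps\Theta+C_\eps\sqrt\Theta\big)\beta .
\]
There is $C_1=C_1(\alpha,\sigma)\ge1$ with $e^{-\sigma(t-s)}\beta(s)\le C_1\beta(t)$ for $s\le t$. Taking $C_\eps\ge1$, we deduce from \eqref{eq:m} that $\Theta\le C_1(\eps\Theta+C_\eps\sqrt\Theta)$. The choice $\eps=1/(2C_1)$ bounds $\Theta$ independently of $T_1$.
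\end{proof}

\begin{remark}
The function $x(t)=E_\alpha(-t^\alpha)$, with $W=0$, shows that the rate cannot be improved. For equations without delay, optimal rates were obtained from energy estimates by Vergara and Zacher \cite{VZ}.
\end{remark}

\section{Lyapunov--Krasovskii theorem for fractional-order coupled systems}

We now consider the system
\begin{equation}\label{eq:sys}
\begin{cases}
\D x(t)=f(t,x_t,y_t),& t>0,\\
y(t)=h(t,x_t,y_t),& t\ge0,
\end{cases}
\end{equation}
where $x_t(s)=x(t+s)$ and $y_t(s)=y(t+s)$ for $s\in[-\tau,0]$. The state spaces are $\R^n$ and $\R^{n'}$, and any norm may be used on $\R^{n'}$. We write $|\cdot|$ for the supremum norm of a history. We assume that $f$ is continuous and that
\begin{equation}\label{eq:h}
\|h(t,\varphi,\psi)\|\le c_h|\varphi|+d_h|\psi|,\qquad 0\le d_h<1 .
\end{equation}
Retarded equations are the case without $y$. Neutral equations in Hale's form are the case $y(t)=x(t)+Ny(t-\tau)$.

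A solution is a continuous pair $(x,y)$ on an interval $[-\tau,T_*)$, with $x$ regular on $[0,T_*)$. All assertions concern every solution on its interval of existence. We call zero \emph{uniformly asymptotically stable} if it is Lyapunov stable and all solutions with data in some ball tend to zero uniformly. We add \emph{globally} if, for every ball of data, the solutions are uniformly bounded and tend to zero uniformly.

\begin{definition}
A \emph{Krasovskii pair} for \eqref{eq:sys} consists of a function $V$ and a continuous functional $W$ with the following properties.
\begin{itemize}
\item $V$ is convex on $\R^n$ with locally Lipschitz gradient, and $V(0)=0<V(x)$ for $x\ne0$.
\item $0\le W(t,\varphi,\psi)\le\kappa_0(|\varphi|+|\psi|)$ for some $\kappa_0\in\mathcal K$.
\item There is a functional $\dot W$ such that $(W(t,x_t,y_t))'\le\dot W(t,x_t,y_t)$ for all continuous functions $x,y$.
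\item $\langle\nabla V(\varphi(0)),f(t,\varphi,\psi)\rangle$ is bounded above on bounded sets of histories, uniformly in $t$.
\end{itemize}
We write $V$ for $V(\varphi(0))$, and put $\mathcal L=\langle\nabla V(\varphi(0)),f(t,\varphi,\psi)\rangle+\dot W(t,\varphi,\psi)$.
\end{definition}

The third property holds for the usual single and multiple integrals of the history, also with smoothly varying limits. The quantity $\mathcal L$ does not involve $\alpha$. It is the usual bound for the derivative of $V+W$ along the integer-order system. Inequalities for $\mathcal L$ are required only when $\psi(0)=h(t,\varphi,\psi)$.

\begin{theorem}\label{thm:LK}
Let $(V,W)$ be a Krasovskii pair for \eqref{eq:sys}, let $w\in\mathcal K$, and let $a,K>0$.
\begin{itemize}
\item[(i)] If $\mathcal L\le-w(V)$, then zero is uniformly asymptotically stable, and every bounded solution on $[0,\infty)$ tends to zero.

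\item[(ii)] Suppose that $\mathcal L\le-w(V+W)$, that $w(s)\ge as$ for $s\ge1$, and that
\begin{equation}\label{eq:growth}
\langle\nabla V,f\rangle\le K(1+|\varphi|+|\psi|)^q .
\end{equation}
Assume either that $V$ is a quadratic form and $0\le q\le2/(1-\alpha)$, or that $V(x)\ge a\|x\|^\nu$ for $\|x\|\ge1$ and $0\le q<\nu/(1-\alpha)$. Then zero is globally uniformly asymptotically stable.

\item[(iii)] Let $W=\sum_{i=1}^l\int_{-\tau_i}^0H_i(\varphi(s),\psi(s))\,ds$, with constant $\tau_i\in(0,\tau]$ and continuous $H_i\ge0$, and let $\dot W$ be its exact derivative. Suppose that $w(s)\ge as$ for $s\ge1$, and that for some $\vartheta\in(0,1)$
\[
\mathcal L\le-w(V)-\vartheta\sum_{i=1}^lH_i(\varphi(-\tau_i),\psi(-\tau_i)).
\]
Then zero is globally uniformly asymptotically stable, without any growth condition.

\item[(iv)] Let $V$ be a quadratic form and $\gamma\ge0$. Suppose that
\[
\mathcal L\le-a(V+W)+\gamma,\qquad W\le K(|\varphi|+|\psi|)^2,\qquad\langle\nabla V,f\rangle\le K(|\varphi|+|\psi|)^2+\gamma .
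\]
Then every solution satisfies
\[
|x_t|+|y_t|\le C\big((|x_0|+|y_0|)(1+t)^{-\alpha}+\sqrt\gamma\,\big).
\]
The constant depends only on $\alpha,a,K,\tau,c_h,d_h$ and the extreme eigenvalues of $V$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\sigma>0$ with $d_he^{\sigma\tau}<1$. Let $X(t)$ and $Y(t)$ be the maxima of $e^{\sigma s}\|x(s)\|$ and $e^{\sigma s}\|y(s)\|$ over $[-\tau,t]$. By \eqref{eq:h},
\[
Y\le\max\{|y_0|,\ c_he^{\sigma\tau}X+d_he^{\sigma\tau}Y\}.
\]
Hence $Y\le C\max\{|y_0|,X\}$. With $\xi_0=|x_0|+|y_0|$, this gives
\begin{equation}\label{eq:fade}
|x_t|+|y_t|\le C\xi(t),\qquad \xi(t)=\max\Big\{e^{-\sigma t}\xi_0,\ \sup_{0\le s\le t}e^{-\sigma(t-s)}\|x(s)\|\Big\}.
\end{equation}
Put $u(t)=V(x(t))$, $W(t)=W(t,x_t,y_t)$ and $m_0=\max_{\|x\|\le\xi_0}V(x)$. The function $\underline V(s)=\min_{\|x\|=s}V(x)$ is of class $\mathcal K$ and unbounded. By convexity, $\underline V(\theta s)\le\theta\underline V(s)$ for $0\le\theta\le1$. Thus $\underline V(\xi)\le m$, and
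\begin{equation}\label{eq:state}
|x_t|+|y_t|\le C\,\underline V^{-1}(m(t)).
\end{equation}
By Lemma \ref{lem:chain}, $\D u\le\langle\nabla V,f\rangle$ and $\D u+W'\le\mathcal L$. By \eqref{eq:state}, $W\le\kappa(m)$ and $\D u\le G(m)$ for suitable $\kappa$ and $G$. So (i) follows from Theorem \ref{thm:local} and \eqref{eq:state}.

For (ii), \eqref{eq:growth} and \eqref{eq:state} give $\D u\le C(1+m)^{q/\nu}$, where $\nu=2$ in the quadratic case. We apply Theorem \ref{thm:global}. If $V(x)=\langle Px,x\rangle$, its part (b) is applied to $P^{1/2}x$.

For (iii), note that $w(u)\ge au-a$. Proposition \ref{pro:const}, with $v_i=H_i(x,y)$, $\theta=1-\vartheta$ and $\gamma=a$, bounds $u$ in terms of the data. Then Theorem \ref{thm:local} applies.

Part (iv) is Theorem \ref{thm:rate} for $P^{1/2}x$, combined with \eqref{eq:state}.
\end{proof}

\begin{remark}
Part (i) corresponds to Krasovskii's theorem \cite[Section 5.2]{HL}. Dissipation in terms of the whole functional, as in (ii), is customary in the integer-order theory; see \cite{PJ}. Some restriction on the form of the functional is unavoidable. The equation $\D x(t)=-\frac32x(t-1)$ is exponentially stable for $\alpha=1$, so it has a Krasovskii functional in the general sense. It is unstable for $\alpha=1/4$, because $\frac32>(7\pi/8)^{1/4}$; see \cite{CHK}.
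\end{remark}

We next show that the exponent $2/(1-\alpha)$ cannot be increased. For $p>1$, write $x^{[p]}=|x|^{p-1}x$ and $q=p+1$. Given $\beta,\theta\in(0,1)$, consider the scalar equation
\begin{equation}\label{eq:counter}
\D x(t)=-x(t)-x(t)^{[p]}+b(t)\,x(t-\tau(t))^{[p]},
\end{equation}
where
\[
\tau(t)=1-\frac\beta{2\pi}\sin2\pi t,\qquad b(t)=\theta\,(1+\beta\cos2\pi t)^{p/q}.
\]

\begin{theorem}\label{thm:counter}
\begin{itemize}
\item[(i)] Equation \eqref{eq:counter} has a Krasovskii pair with $V=x^2$ that satisfies \eqref{eq:growth} and $\mathcal L\le-a(V+W)$ for some $a>0$. Hence all solutions of the integer-order equation decay exponentially. For $q\le2/(1-\alpha)$, zero is globally uniformly asymptotically stable for \eqref{eq:counter}.
\item[(ii)] Let $q>2/(1-\alpha)$. For every $\beta\in(0,1)$ there is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
b(0)>(1+\beta)^{p\alpha/(p-1)}.
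\end{equation}
Under \eqref{eq:theta}, there is $\Lambda>1$ such that the solution with any sufficiently large constant initial function $M_0$ exists for all $t\ge0$ and satisfies $x(n)\ge M_0\Lambda^n$ for $n=0,1,2,\dots$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Define $\eps>0$ by $e^{-2\eps}=\theta^{q/p}$, and put
\[
W=\frac{2p}q\int_{t-\tau(t)}^te^{-\eps(t-s)}|x(s)|^q\,ds .
\]
Write $z=x(t-\tau(t))$. Since $\tau\le2$ and $b^{q/p}=\theta^{q/p}(1-\tau')$, we have
\[
\dot W\le\frac{2p}q\big(|x|^q-b^{q/p}|z|^q\big)-\eps W .
\]
Young's inequality gives $2b|x||z|^p\le\frac2q|x|^q+\frac{2p}qb^{q/p}|z|^q$. Therefore $\mathcal L\le-2x^2-\eps W$. The bound \eqref{eq:growth} is clear, and Theorem \ref{thm:LK}(ii) applies when $q\le2/(1-\alpha)$.

(ii) The inequality $q>2/(1-\alpha)$ is equivalent to $1/q>\alpha/(p-1)$. So \eqref{eq:theta} holds for $\theta$ close to $1$.

We shall use the following consequence of \eqref{eq:march}: if a regular function attains its minimum over $[0,t_*]$ at $t_*>0$, then its Caputo derivative at $t_*$ is nonpositive. Since $\tau\ge1/2$, we can solve \eqref{eq:counter} by steps of length $1/2$. At each step the delayed term is a known, continuous, nonnegative function. The principle just stated, applied to $x$ and $-x$, shows that $x$ is nonnegative and bounded on that step. Hence the solution is global and nonnegative.

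By \eqref{eq:theta}, we can choose $L>1+\beta$ and $b_*<b(0)$ such that $\Lambda:=L^{\alpha/(p-1)}$ satisfies $\Lambda^p<b_*$. Put $\eta=b_*\Lambda^{-p}-1>0$. Choose $\delta_0\in(0,1/2]$ with $b\ge b_*$ on $[-\delta_0,0]$. Let $\delta_n=\delta_0L^{-n}$ and $M_n=M_0\Lambda^n$. We claim that
\begin{equation}\label{eq:claim}
x\ge M_n\quad\text{on }[n-\delta_n,n].
\end{equation}
This holds for $n=0$. Let $n\ge1$, assume it for $n-1$, and put $t_0=n-\delta_{n-1}/(1+\beta)$. The map $t\mapsto t-\tau(t)$ sends $n$ to $n-1$, and its derivative lies in $(0,1+\beta]$. So it maps $[t_0,n]$ into $[n-1-\delta_{n-1},n-1]$. Thus
\begin{equation}\label{eq:super}
\D x+x+x^p\ge b_*M_{n-1}^p=(1+\eta)M_n^p\quad\text{on }[t_0,n].
\end{equation}

Fix a smooth function $\zeta$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $0\le\zeta'\le2$. Define
\[
\ell=n-\delta_n-t_0=\Big(\frac L{1+\beta}-1\Big)\delta_n,\qquad \underline x(t)=M_n\,\zeta\Big(\frac{t-t_0}\ell\Big).
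\]
Since $M_n^{p-1}=M_0^{p-1}L^{n\alpha}$, we have
\[
\D\underline x=\omega*\underline x'\le\frac{2M_n\ell^{-\alpha}}{\Gamma(2-\alpha)}=C_2M_0^{1-p}M_n^p,
\]
with $C_2$ independent of $n$ and $M_0$. Also $\underline x\le M_n\le M_0^{1-p}M_n^p$. If $(C_2+1)M_0^{1-p}<\eta$, it follows that
\begin{equation}\label{eq:sub}
\D\underline x+\underline x+\underline x^p<(1+\eta)M_n^p .
\end{equation}
Suppose that $x-\underline x$ has a negative minimum over $[0,n]$. It is attained at some $t_*\in(t_0,n]$, because $\underline x=0\le x$ on $[0,t_0]$. At $t_*$ we have $\D x\le\D\underline x$ and $0\le x<\underline x$. This contradicts \eqref{eq:super} and \eqref{eq:sub}. Hence $x\ge\underline x$ on $[0,n]$, which proves \eqref{eq:claim}.
\end{proof}

\begin{remark}
The delayed argument compresses a peak by the factor $1+\beta$ in every period. This focusing is the mechanism of the dissipative delays of Otto, M\"uller and Radons \cite{OMR}. In \eqref{eq:counter} it makes the peaks taller while their energy stays bounded. For example, $p=3$, $\beta=1/2$ and $\theta=0.9$ give global stability for all $\alpha\ge1/2$ and unbounded solutions for $\alpha=1/4$. For $\beta=0$ the delay is constant, and Theorem \ref{thm:LK}(iii) gives global stability for all $p$ and $\alpha$.
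\end{remark}

We close this section with the linear coupled system of \cite{TTWY}, now with variable delays.

\begin{example}
Consider
\[
\D x(t)=Ax(t)+Bx(t-\tau_1(t))+Ey(t-\tau_2(t)),\qquad y(t)=Cx(t)+Dy(t-\tau_3(t)),
\]
where $\tau_i\in C^1$, $0<\tau_i\le\tau$ and $\tau_i'\le d_i$ with $0\le d_i<1$. Write $\|z\|_Q^2=\langle Qz,z\rangle$. Suppose that there are positive definite matrices $P,Q_1,Q_2,Q_3$ for which the form
\[
2\langle Px,Ax+Bz_1+Ez_2\rangle+\|x\|_{Q_1}^2+\|Cx+Dz_3\|_{Q_2+Q_3}^2-\sum_{i=1}^3(1-d_i)\|z_i\|_{Q_i}^2
\]
is negative definite in $(x,z_1,z_2,z_3)$. This is the usual integer-order matrix inequality. Taking $x=z_1=z_2=0$ shows that \eqref{eq:h} holds in the norm $\|\cdot\|_{Q_3}$. Let $V=\|x\|_P^2$ and
\[
W=\int_{t-\tau_1(t)}^te^{-\eps(t-s)}\|x(s)\|_{Q_1}^2\,ds+\sum_{i=2}^3\int_{t-\tau_i(t)}^te^{-\eps(t-s)}\|y(s)\|_{Q_i}^2\,ds .
\]
For small $\eps>0$ we have $\mathcal L\le-\eps(V+W)$. By Theorem \ref{thm:LK}(iv), $\|x(t)\|+\|y(t)\|=O(t^{-\alpha})$ for every $\alpha\in(0,1)$.
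\end{example}

\section{Contractivity and dissipativity of fractional neutral FDEs}

We apply Theorem \ref{thm:rate} to the neutral functional differential equations (FDEs) studied in \cite{WXS,TTWY}, and allow the delay to vary:
\begin{equation}\label{eq:neutral}
\D\big[y(t)-Ny(t-\tau(t))\big]=f\Big(t,\,y(t),\,y(t-\tau(t)),\,\int_{t-\tau(t)}^tg(t,s,y(s))\,ds\Big).
\end{equation}
Here $N\in\R^{n\times n}$, the functions $f$ and $g$ are continuous, and $\tau(\cdot)\in C^1$ satisfies $0<\tau(t)\le\tau$ and $\tau'(t)\le d$ with $0\le d<1$. We consider continuous solutions for which the expression in brackets is regular. Let $a\in\R$ and $b,c,k,\gamma\ge0$. There are two sets of structural assumptions, each required for all values of the arguments.

\begin{itemize}
\item[(C)] The function $g$ is $k$-Lipschitz in its last argument, and
\begin{multline*}
\big\langle u_1-u_2-N(v_1-v_2),\,f(t,u_1,v_1,w_1)-f(t,u_2,v_2,w_2)\big\rangle\\
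\le a\|u_1-u_2\|^2+b\|v_1-v_2\|^2+c\|w_1-w_2\|^2 .
\end{multline*}
\item[(D)] $\|g(t,s,y)\|\le k\|y\|$, and $\langle u-Nv,f(t,u,v,w)\rangle\le\gamma+a\|u\|^2+b\|v\|^2+c\|w\|^2$.
\end{itemize}

If $a<0$, each of these assumptions forces
\begin{equation}\label{eq:N}
b\ge|a|\,\|N\|^2 .
\end{equation}
Indeed, in (D) take $u=Nv$ and $w=0$, and let $\|v\|\to\infty$. In (C), make the same choice for the differences.

\begin{theorem}\label{thm:neutral}
Suppose that
\begin{equation}\label{eq:sharp}
a+\frac b{1-d}+ck^2\tau^2<0 .
\end{equation}
Then there is $C=C(\alpha,a,b,c,k,\tau,d)$ with the following properties.
\begin{itemize}
\item[(i)] Under (C), any two solutions satisfy $\|y(t)-z(t)\|\le C\,|y_0-z_0|\,(1+t)^{-\alpha}$.
\item[(ii)] Under (D), every solution satisfies $\|y(t)\|\le C\big(|y_0|(1+t)^{-\alpha}+\sqrt\gamma\,\big)$. In particular, there is a bounded absorbing ball.
\end{itemize}
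Conversely, let the delay be the constant $\tau$, and take $d=0$. Let $\|N\|<1$ and $a<0$, assume \eqref{eq:N}, and suppose that \eqref{eq:sharp} fails. Then there are linear $f$ and $g$, satisfying both (C) and (D), for which every constant function solves \eqref{eq:neutral}. Thus differences of solutions need not decay, and there is no bounded absorbing set.
\end{theorem}

\begin{proof}
In case (i), put $v=y-z$ and $\gamma=0$. In case (ii), put $v=y$. Write $v_\tau(t)=v(t-\tau(t))$ and $x=v-Nv_\tau$. In both cases the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
\langle x,\D x\rangle\le\gamma+a\|v\|^2+b\|v_\tau\|^2+ck^2\tau\int_{t-\tau}^t\|v(s)\|^2\,ds .
\end{equation}
By \eqref{eq:N} and \eqref{eq:sharp}, $\|N\|^2\le b/|a|<1$. Put $u=\|x\|^2$ and $m_0=4|v_0|^2$. Since $v=x+Nv_\tau$, the argument for \eqref{eq:fade} gives $|v_t|^2\le Cm(t)$ for a suitable $\sigma>0$. So \eqref{eq:energy} implies \eqref{eq:R2}, with $2\gamma$ in place of $\gamma$.

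For $\eps>0$, define
\[
W(t)=\frac{2b+2\eps}{1-d}\int_{t-\tau(t)}^te^{\eps(s-t+\tau)}\|v(s)\|^2\,ds+2ck^2\tau\int_0^\tau\!\!\int_{t-r}^te^{\eps(s-t+\tau)}\|v(s)\|^2\,ds\,dr .
\]
Then $W(0)\le Cm_0$, and
\[
W'\le e^{\eps\tau}\Big(\frac{2b+2\eps}{1-d}+2ck^2\tau^2\Big)\|v\|^2-(2b+2\eps)\|v_\tau\|^2-2ck^2\tau\int_{t-\tau}^t\|v(s)\|^2\,ds-\eps W .
\]
Using \eqref{eq:energy} and $u\le2\|v\|^2+2\|v_\tau\|^2$, we obtain
\[
2\langle x,\D x\rangle+W'+\eps(u+W)\le2\gamma+\Big[2a+2\eps+e^{\eps\tau}\Big(\frac{2b+2\eps}{1-d}+2ck^2\tau^2\Big)\Big]\|v\|^2 .
\]
By \eqref{eq:sharp}, the bracket is negative for small $\eps$. This is \eqref{eq:R1}. Theorem \ref{thm:rate} now gives (i) and (ii).

For the converse, let $g(t,s,y)=ky$. For $\xi=(u,v,w)\in\R^{3n}$ and $s\in\R^n$, define
\[
Q=\operatorname{diag}(aI,bI,cI),\qquad L\xi=u-Nv,\qquad Ss=(s,s,k\tau s).
\]
The matrix $LS=I-N$ is invertible. So each $\xi$ can be written uniquely as $\xi=Ss+\xi'$ with $L\xi'=0$. By \eqref{eq:N}, $\langle Q\xi',\xi'\rangle\ge0$. Define the linear map
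\[
f(\xi)=2(I-N^{\rm T})^{-1}S^{\rm T}Q\xi' .
\]
Then $\langle L\xi,f(\xi)\rangle=2\langle Ss,Q\xi'\rangle$, and therefore
\[
\langle Q\xi,\xi\rangle-\langle L\xi,f(\xi)\rangle=(a+b+ck^2\tau^2)\|s\|^2+\langle Q\xi',\xi'\rangle\ge0 .
\]
Hence (C) and (D) hold. Finally, $f(Ss)=0$ for all $s$, so every constant function is a solution.
\end{proof}

\begin{remark}
For a constant delay, the corresponding theorem in \cite[Section 4]{TTWY} assumes $2b-2a\|N\|^2+2ck^2\tau^2<-a$. By \eqref{eq:N}, this restricts the neutral term to $\|N\|<1/2$. It states the rate $t^{-\alpha/2}$ for $\|y-z\|$, with explicit constants. Theorem \ref{thm:neutral} admits neutral terms of any norm less than $1$ and gives the optimal rate $t^{-\alpha}$. We have not computed its constant, which depends neither on the dimension nor on a Lipschitz constant of $f$.
\end{remark}

\section*{Concluding remarks}

For functionals made of a convex state term and a history term whose derivative does not depend on the equation, Krasovskii's method extends to Caputo systems. Locally it needs no new hypothesis. Globally, for quadratic $V$ and the dissipation assumed in Theorem \ref{thm:LK}(ii), it holds up to and including the Sobolev exponent $2/(1-\alpha)$, and it fails beyond. Under quadratic bounds it gives the optimal Mittag-Leffler rate. Our counterexample is periodic in time, and we do not know whether an autonomous one exists. We have also not treated the endpoint exponent for nonquadratic $V$, or delay-dependent functionals that contain derivatives of the history.

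\end{document}
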